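# Sharp Approximation Quality of the Versatile Influence Function for Cox Regression up to Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Versatile Influence Function* (VIF) of Deng, Tang and Ma extends data attribution to non-decomposable losses. Their main guarantee is that, for one subject in a Cox regression, VIF is within $O_p(1/n)$ of the classical influence function (IF). It assumes fixed dimension $d$, bounded covariates, a truncation time and a correct model. We remove all four assumptions and also compare VIF with actual retraining. For sub-Gaussian covariates and $d$ up to a constant fraction of $n$, the influence of a subject has size $\sqrt d$. VIF differs from IF by $O_p(\sqrt d/n)$ and from the normalized leave-one-out effect by $O_p(d^{3/2}/n)$. Both rates are sharp. Dividing VIF by one minus a leverage score reduces the second error to $O_p(d/n)$, which makes it consistent in proportional dimension. For uncensored Gaussian designs these results cover every $d\le(1-\varepsilon)n$. We also give bounds for all subjects at once. They show that, without a truncation time, VIF can be uniformly consistent for retraining while IF is not.

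## 1 Introduction

*Data attribution* asks how a fitted model depends on each training point. Influence functions answer this question without retraining (Koh and Liang, 2017), but their usual derivation needs a loss with one term per point. Deng et al. (2024) proposed VIF for losses without this structure. Their main theorem (Theorem 3.2, formally Theorem A.1) concerns the Cox partial likelihood. It states that $\operatorname{VIF}(i)-\operatorname{IF}(i)=O_p(1/n)$, where IF is the empirical influence function of Reid and Crépeau (1985).

That theorem leaves three questions open. First, does the approximation survive growing dimension, unbounded covariates, misspecification and risk sets that shrink to a single subject? Second, how close is VIF to leave-one-out (LOO) retraining, which is what it is used to predict? Third, is it accurate for all subjects simultaneously, as a ranking of subjects requires?

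We answer all three. The following rates hold for a given subject, on a scale where the influence itself has size $\sqrt d$.

| Difference | Deng et al. (fixed $d$) | This paper ($d$ up to order $n$) | Relative error |
|---|---|---|---|
| VIF $-$ IF | $1/n$ | $\sqrt d/n$, sharp | $1/n$ |
| VIF $-$ LOO | no bound | $d^{3/2}/n$, sharp | $d/n$ |
| rescaled VIF $-$ LOO | no bound | $d/n$ | $\sqrt d/n$ |

Across subjects, the gap between VIF and IF is governed by the size of the subject's risk set. When that set is small, the gap need not vanish, and VIF is the one that tracks retraining.

The main difficulty is that risk sets couple the subjects. In high dimension, a parameter of bounded norm can put almost all the weight of every risk set on one subject, so the loss is not uniformly strongly convex even on a ball. We prove strong convexity on a sublevel set instead. We then show that all fitted log relative risks are $O(\sqrt{\log n})$, and that each exceeds its held-out value by at most a constant. This last comparison yields rates without logarithmic factors.

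## 2 Related Work

**Data Attribution.** For decomposable losses, Giordano et al. (2019), Rad and Maleki (2020) and Bellec (2025) bound the error of approximate LOO formulas. Cui (2026) describes the distribution of influences in high-dimensional M-estimation. The closest rates to ours are due to Rubinstein and Hopkins (2025b), for logistic regression with Gaussian features and $d\ll\sqrt n$. For one deletion, and on our scale, they obtain $d^{3/2}/n$ for IF and $d/n$ for a Newton step, up to logarithms. In all these works, deleting a point deletes a single loss term. Correcting an influence by its leverage goes back to Pregibon (1981) and was brought to data attribution by Rubinstein and Hopkins (2025a), among others. We claim no novelty for that idea.

**Influence Function in Survival Analysis.** Cain and Lange (1984) and Reid and Crépeau (1985) derived the Cox IF. Storer and Crowley (1985) proposed a one-step deletion diagnostic. In proportional dimension, Zhang et al. (2022) study existence and limiting behavior of the estimator for Gaussian designs. Massa and Coolen (2024) derive approximate cross-validation for regularized Cox models by methods of statistical mechanics. We know of no earlier proof of deletion error rates for Cox regression in this regime.

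**Proof Techniques.** Our conditioning on the remaining sample follows El Karoui (2018) and Sur and Candès (2019). The multiplicative stability of the Hessian is a form of generalized self-concordance (Bach, 2010), used for the Cox loss by Huang et al. (2013). Rubinstein and Hopkins (2025b) also localize the minimizer around a Newton step.

## 3 The Approximation Quality of VIF

### 3.1 Preliminaries: VIF for Cox Regression

The data are $(X_k,Y_k,\Delta_k)\in\mathbb R^d\times\mathbb R\times\{0,1\}$ for $k=1,\dots,n$. Let $\mathcal E=\{j:\Delta_j=1\}$ be the set of events, $R_j=\{k:Y_k\ge Y_j\}$ the risk set of subject $j$, and $r_j=|R_j|$. Ties are allowed. The loss is
$$
\mathcal L(\theta)=\sum_{j\in\mathcal E}\Big(\log\sum_{k\in R_j}e^{\theta^\top X_k}-\theta^\top X_j\Big),
$$
and $\mathcal L_{-i}$ is the loss of the data without subject $i$. Their minimizers are $\hat\theta$ and $\hat\theta_{-i}$, and $H=\nabla^2\mathcal L(\hat\theta)$. Define
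$$
\eta_k=\theta^\top X_k,\quad w_k=e^{\eta_k},\quad S_j=\sum_{k\in R_j}w_k,\quad p_{jk}=\frac{w_k\mathbf 1\{k\in R_j\}}{S_j},\quad \alpha_{ji}=\mathbf 1\{j=i\}-p_{ji}.
$$
Let $\mu_j$ and $V_j$ be the mean and covariance of the covariates under the weights $p_j=(p_{jk})_k$. Let $\mu_j^{-i}$ and $V_j^{-i}$ be the same quantities for $R_j\setminus\{i\}$, taken to be zero if that set is empty. All these quantities are evaluated at $\hat\theta$ unless we say otherwise.

The three objects to be compared are
$$
\operatorname{VIF}(i)=-nH^{-1}\nabla(\mathcal L-\mathcal L_{-i})(\hat\theta),\qquad
\operatorname{IF}(i)=nH^{-1}\sum_{j\in\mathcal E}\alpha_{ji}(X_i-\mu_j),\qquad
\operatorname{LOO}(i)=n(\hat\theta-\hat\theta_{-i}).
$$
The first two are $\operatorname{VIF}_n(i)$ and $\operatorname{IF}_n(i)$ of Deng et al. The next lemma puts their calculation in a form that also covers ties. All proofs are in Appendix A.

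**Lemma 3.1 (Closed Form of VIF).**
$$
\operatorname{VIF}(i)=nH^{-1}\sum_{j\in\mathcal E}\alpha_{ji}(X_i-\mu_j^{-i}),\qquad
\operatorname{VIF}(i)-\operatorname{IF}(i)=nH^{-1}\sum_{j\in\mathcal E}\alpha_{ji}\,p_{ji}\,(X_i-\mu_j^{-i}).
$$

### 3.2 The Discordance Margin

The loss has no unique minimizer if some direction $u\neq0$ scores every event at least as high as all members of its risk set (Jacobsen, 1989). We measure how far the data are from this situation.

**Definition 3.1 (Discordance Margin).** Let $\phi(x)=\min\{\max\{x,0\},1\}$, and set
$$
\hat\kappa(u)=\frac1{n^2}\sum_{j\in\mathcal E}\sum_{k\in R_j}\phi\big(u^\top(X_k-X_j)\big),\qquad \hat\kappa=\min_{\|u\|=1}\hat\kappa(u).
$$

Our probabilistic results concern i.i.d. observations whose law and dimension may depend on $n$. We assume that, for constants $K,\kappa>0$:

- **(A1)** $\mathbb E\exp\{(u^\top X)^2/K^2\}\le2$ for every unit vector $u$.
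- **(A2)** $\Pr(\hat\kappa\ge\kappa)\to1$.

We do not assume proportional hazards, independent censoring, a truncation time or a covariate density. The three influences are equivariant under invertible linear maps of the covariates, so the results may be applied after whitening.

**Proposition 3.1 (When the Margin Holds).** Assume (A1). Let $(X',Y')$ be an independent copy of $(X,Y)$, and suppose that for a constant $\kappa_0>0$,
$$
\mathbb E\big[\Delta\,\mathbf 1\{Y'\ge Y\}\,\phi(u^\top(X'-X))\big]\ge\kappa_0\quad\text{for all unit }u. \tag{1}
$$
Then (A2) holds for some $\kappa>0$ in each of the following cases.

1. $d\le c\kappa_0^2n/K^2$, where $c>0$ is a universal constant.
2. $X\sim N(0,I_d)$, the conditional law of $(Y,\Delta)$ depends only on one linear function of $X$, and $d/n\le\Pr(\Delta=1)-\varepsilon$ for a constant $\varepsilon>0$.

**Remark 1 (Scope).** For a fixed law, (1) is necessary for the estimator to be defined. If it fails, compactness gives a unit $u$ at which the expectation is zero, and then $\mathcal L$ is almost surely non-increasing along $u$. Hence (A1) and (A2) hold in the setting of Deng et al.

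For a Gaussian Cox model with fixed signal strength, baseline hazard and independent censoring law, and with $\Pr(\Delta=1)>0$, rotation invariance gives the same $\kappa_0>0$ for all $d\ge2$. Without censoring, case 2 then allows every $d\le(1-\varepsilon)n$. For $d\ge n$, the Hessian is singular and $\hat\kappa=0$.

### 3.3 Approximation Quality for a Given Subject

**Definition 3.2 (Rescaled VIF).** The leverage of subject $i$ and its rescaled VIF are
$$
h_i=\sum_{j\in\mathcal E}p_{ji}(X_i-\mu_j)^\top H^{-1}(X_i-\mu_j),\qquad \operatorname{RVIF}(i)=\frac{\operatorname{VIF}(i)}{1-h_i}.
$$

The leverages are nonnegative and sum to $d$. They use the same inverse Hessian as VIF and require no retraining.

**Theorem 3.1 (Approximation Error under Cox Regression).** Assume (A1) and (A2), and fix $i$. With probability tending to one, $\hat\theta$ and $\hat\theta_{-i}$ exist and are unique, $H$ is invertible, and $h_i<1$. Moreover, $\|\operatorname{LOO}(i)\|=O_p(\sqrt d)$ and
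$$
\begin{aligned}
\text{(a)}\quad&\|\operatorname{VIF}(i)-\operatorname{IF}(i)\|=O_p(\sqrt d/n),\\
\text{(b)}\quad&\|\operatorname{VIF}(i)-\operatorname{LOO}(i)\|=O_p(d^{3/2}/n),\\
\text{(c)}\quad&\|\operatorname{RVIF}(i)-\operatorname{LOO}(i)\|=O_p(d/n).
\end{aligned}
$$

Part (a) with fixed $d$ contains the theorem of Deng et al. The first two rates are attained throughout a broad class of distributions.

**Theorem 3.2 (Matching Lower Bounds).** Assume in addition that $d\to\infty$, that $Y$ has a continuous distribution, and that $\Pr(\|X\|^2\ge c_0d)\to1$ for a constant $c_0>0$. Then there is $c>0$ such that, for all large $n$, with probability at least $c$,
$$
\|\operatorname{LOO}(i)\|\ge c\sqrt d,\qquad
\|\operatorname{VIF}(i)-\operatorname{IF}(i)\|\ge \frac{c\sqrt d}{n},\qquad
\|\operatorname{VIF}(i)-\operatorname{LOO}(i)\|\ge \frac{c\,d^{3/2}}{n}.
$$

Under these conditions, $\operatorname{VIF}(i)-\operatorname{LOO}(i)=o_p(\sqrt d)$ if and only if $d/n\to0$. In proportional dimension, VIF still matches IF to relative error $1/n$, but both miss retraining by a constant relative error. RVIF has relative error of order at most $n^{-1/2}$ there.

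### 3.4 Approximation Quality for All Subjects

Let $\mathbf X$ be the $n\times d$ design matrix, $D=\max_k\|X_k\|$, and $\omega=\max_k\eta_k-\min_k\eta_k$. Call a dataset *regular* if $\hat\kappa\ge\kappa$ and $\|\mathbf X\|\le4K\sqrt n$, where matrix norms are operator norms.

**Theorem 3.3 (Uniform Approximation Error).** There are constants $C,n_0$, depending only on $K$ and $\kappa$, with the following properties.

1. On every regular dataset with $n\ge n_0$, we have $\omega\le CD$ and, for all $i$,
$$
\|\operatorname{VIF}(i)-\operatorname{IF}(i)\|\le \frac{Ce^{2\omega}D}{r_i},\qquad
\|\operatorname{VIF}(i)-\operatorname{LOO}(i)\|\le \frac{Ce^{2\omega}D^3\log^2n}{n}.
$$
2. Assume (A1) and (A2), and put $\Gamma=e^{C\sqrt{\log n}}=n^{o(1)}$. With probability tending to one, these two errors are at most $\Gamma\sqrt d/r_i$ and $\Gamma d^{3/2}/n$ for all $i$. For each fixed $\varepsilon>0$, also with probability tending to one, $\|\operatorname{RVIF}(i)-\operatorname{LOO}(i)\|\le\Gamma d/n$ for all $i$ with $r_i\ge\varepsilon n$.

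For bounded covariates in fixed dimension, part 1 gives $C/r_i$ and $C\log^2n/n$. If a positive fraction of subjects is censored at the end of follow-up, then every $r_i$ has order $n$, and the $1/n$ rate of Deng et al. holds uniformly. Otherwise the dependence on $r_i$ cannot be avoided.

**Proposition 3.2 (VIF Can Beat IF).** Let $X$ be uniform on $\{-1,1\}$, and let the event and censoring times be standard exponential, with all three independent. There is $c>0$ such that, for each $1\le r\le n/3$, the subject $i$ with $r_i=r$ satisfies $|\operatorname{VIF}(i)-\operatorname{IF}(i)|\ge c/r$ with probability at least $1/8-o(1)$. Moreover,
$$
\max_i|\operatorname{VIF}(i)-\operatorname{LOO}(i)|=O_p\Big(\frac{\log^2n}{n}\Big),\qquad
\liminf_n\Pr\Big(\max_i|\operatorname{IF}(i)-\operatorname{LOO}(i)|\ge \frac c2\Big)\ge\frac18 .
$$

## 4 Conclusion

For Cox regression, VIF agrees with the classical IF to relative error $1/n$ up to proportional dimension, with no model for the outcomes. Its relative error for retraining has exact order $d/n$, and a scalar correction reduces this to at most $\sqrt d/n$. On small risk sets, the finite difference that defines VIF can be more accurate than the derivative it was designed to approximate.

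**Limitation and Future Work.** We prove no lower bound for RVIF. Our uniform probabilistic bounds lose a factor $n^{o(1)}$, and the one for RVIF excludes small risk sets. Under censoring, we have not verified (A2) all the way to the existence threshold of the estimator. Group deletions and nonlinear risk models are not covered.

## Appendix A: Omitted Derivations

**Setup and Notation.** Throughout, $n$ is large and $d<n$. Positive constants $c,C$ may change from line to line. They depend only on $K$ and $\kappa$ unless a proof fixes other constants. Put $\tau=\sqrt{\log n}$, and let $\Gamma$ denote a deterministic quantity of the form $e^{C\tau}$. Write $\|v\|_A^2=v^\top Av$, $v^{\otimes2}=vv^\top$, and
$$
\rho_i=p_{ii},\qquad m_i=\sum_{j\in\mathcal E}p_{ji},\qquad H_{-i}=\nabla^2\mathcal L_{-i}(\hat\theta),\qquad g_i=\nabla\mathcal L_{-i}(\hat\theta).
$$
Since risk sets are nested, $p_{ji}\le\rho_i$ for all $j$. Also,
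$$
\sum_km_k\le n,\qquad \sum_{j\in\mathcal E}\alpha_{ji}=\Delta_i-m_i,\qquad \sum_{j\in\mathcal E}|\alpha_{ji}|\le1+m_i .
$$
We use three elementary facts.

**(F1)** The $s$-th smallest of $r_1,\dots,r_n$ is at least $s$. Thus $\sum_jf(r_j)\le\sum_{s=1}^nf(s)$ for every non-increasing $f\ge0$.

**(F2)** If each score $\eta_k$ changes by at most $s$, then each $p_{jk}$ changes by a factor in $[e^{-2s},e^{2s}]$. Since $\operatorname{Var}(Z)=\min_a\mathbb E(Z-a)^2$, the same bounds hold for each $V_j$ and for the Hessian $\sum_{j\in\mathcal E}V_j$, in the positive semidefinite order.

**(F3)** Under (A1), $\Pr(|v^\top X|>Kt\|v\|)\le2e^{-t^2}$. By convexity, $\mathbb E e^{\|X\|^2/(K^2d)}\le2$. A $1/2$-net of the sphere with at most $5^d$ points and Markov's inequality give
$$
\Pr(\|\mathbf X\|>4K\sqrt n)\le5^d(2e^{-4})^n,\qquad \Pr(D>2Kt)\le2n5^de^{-t^2}.
$$
So under (A1) and (A2), with probability tending to one, the data are regular and $D\le C\sqrt{d+\log n}$. On regular data, we always have $D\le4K\sqrt n$.

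### A.1 Proof of Lemma 3.1

The law $p_j$ is a mixture of the point mass at $i$ and a law on $R_j\setminus\{i\}$. Therefore
$$
X_i-\mu_j=(1-p_{ji})(X_i-\mu_j^{-i}),\qquad
V_j=(1-p_{ji})V_j^{-i}+p_{ji}(1-p_{ji})(X_i-\mu_j^{-i})^{\otimes2}. \tag{2}
$$
In particular, $\mu_j-\mu_j^{-i}=p_{ji}(X_i-\mu_j^{-i})$. Subtracting $0=\nabla\mathcal L(\hat\theta)=\sum_{j\in\mathcal E}(\mu_j-X_j)$ from $g_i$ gives
$$
g_i=\Delta_i(X_i-\mu_i)-\sum_{j\in\mathcal E\setminus\{i\}}(\mu_j-\mu_j^{-i})=\sum_{j\in\mathcal E}\alpha_{ji}(X_i-\mu_j^{-i}). \tag{3}
$$
Since $\operatorname{VIF}(i)=nH^{-1}g_i$, both claims follow from (2) and (3). ∎

We also record two consequences of (2):
$$
H\succeq(1-\rho_i)H_{-i},\qquad
H-H_{-i}=\Delta_iV_i+\sum_{j\in\mathcal E\setminus\{i\}}p_{ji}\big[(1-p_{ji})(X_i-\mu_j^{-i})^{\otimes2}-V_j^{-i}\big]. \tag{4}
$$

### A.2 Proof of Proposition 3.1

*Case 1.* The quantity $\frac n{n-1}\hat\kappa(u)$ is a U-statistic whose mean is the expectation in (1). Write it as an average, over permutations, of means of $\lfloor n/2\rfloor$ independent pairs. The function $\phi$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality therefore bound the expected supremum over $u$ of its deviation by
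$$
4\big(\mathbb E\|X'-X\|^2/\lfloor n/2\rfloor\big)^{1/2}\le CK\sqrt{d/n},
$$
with $C$ universal. Changing one observation changes the supremum by at most $2/n$. If $c$ is small enough, the bounded differences inequality gives $\Pr(\hat\kappa\ge\kappa_0/2)\to1$.

*Case 2.* Rotate so that the outcomes depend only on the first coordinate. With probability tending to one, $\|\mathbf X\|\le4K\sqrt n$, $\hat\kappa(\pm e_1)\ge3\kappa_0/4$, and $N:=|\mathcal E|\ge d+\varepsilon n/2$. The first bound makes $\hat\kappa(\cdot)$ $8K$-Lipschitz.

We will choose a small $\gamma$, then a large integer $b$, and then a small $\kappa<\kappa_0/2$. Split the events, in time order, into blocks $B_1,\dots,B_b$ of size $q=\lfloor N/b\rfloor$ and a remainder. For $T\subset\mathcal E$ with $|T|\le\gamma n$, let $U_T\subset\mathbb R^{\mathcal E}$ be spanned by the block indicators, the coordinate vectors in $T$, and the vector of first covariates. If $\gamma\le\varepsilon/8$, its codimension is at least $d+\varepsilon n/4$.

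Given the outcomes and first covariates, the other covariates are independent standard Gaussians. For $N'\ge d'$, an $N'\times d'$ standard Gaussian matrix has least singular value at least $\sqrt{N'}-\sqrt{d'}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this after projecting onto $U_T^\perp$, with $t=\varepsilon\sqrt n/16$. For small $\gamma$, a union bound shows that with probability tending to one,
$$
\operatorname{dist}\big((u^\top X_j)_{j\in\mathcal E},U_T\big)\ge\varepsilon\sqrt n\,\|v\|/16\quad\text{for all }T\text{ and all }u=(u_1,v). \tag{5}
$$

Suppose a unit vector $u$ has $\hat\kappa(u)<\kappa$. Clip the numbers $u^\top X_j$ to $[-M,M]$ and call the results $z_j$. Choose $M=M(\gamma,K)\ge1$ so that at most $\gamma n/3$ numbers are changed. Then $(z_k-z_j)_+\le2M\phi(u^\top(X_k-X_j))$. Let $\bar z_s$ be the mean over $B_s$. Using $|x|=2x_+-x$ and telescoping the block means,
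$$
\sum_{s<b}\sum_{j\in B_s}|z_j-\bar z_{s+1}|\le\frac1q\sum_{s<b}\ \sum_{j\in B_s,\,k\in B_{s+1}}|z_k-z_j|\le\frac{4M\kappa n^2}q+2Mq .
$$
Choose $b$ and $\kappa$ so that the right side is at most $\gamma^2n/3$, and so that the last block and the remainder together contain at most $\gamma n/3$ events. Outside a set $T$ of size at most $\gamma n$, the numbers $u^\top X_j$ are then within $\gamma$ of a block-constant vector.

By (5), $\|v\|\le16\gamma/\varepsilon$, so $u$ is within $32\gamma/\varepsilon$ of $e_1$ or $-e_1$. For small $\gamma$, the Lipschitz bound gives $\hat\kappa(u)\ge\kappa_0/2$, a contradiction. ∎

### A.3 Curvature and Fitted Scores

**Lemma A.1 (Curvature on a Sublevel Set).** There are $B,\lambda>0$, depending only on $K$ and $\kappa$, such that the following holds on regular data. If $F\in\{\mathcal L,\mathcal L_{-1},\dots,\mathcal L_{-n}\}$ and $F(\theta)\le|\mathcal E|\log n$, then $\|\theta\|\le B$ and $\nabla^2F(\theta)\succeq\lambda nI$.

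*Proof.* In this proof, subjects, events and risk sets are those of $F$, and weights are evaluated at $\theta$. Put $a_j=\log(S_j/n)-\eta_j$. At most one event has been deleted, so the hypothesis gives
$$
\sum_{j\text{ event}}a_j\le\log n. \tag{6}
$$
Let $\sigma=\kappa/4$. For a unit $u$, call $(j,k)$ *discordant* if $j$ is an event, $k\in R_j$, and $u^\top(X_k-X_j)\ge\sigma$. A deletion removes at most $2n$ pairs, and $\phi(x)\le\sigma+\mathbf 1\{x\ge\sigma\}$. Hence every $u$ has at least $\sigma n^2$ discordant pairs.

*Boundedness.* Write $\theta=tu$ with $t\ge0$ and $\|u\|=1$. At least $\sigma n/2$ events have at least $\sigma n/2$ discordant partners. Each of these events satisfies $a_j\ge\sigma t+\log(\sigma/2)$.

To handle the other events, put subject $k$ in bin $\lfloor4u^\top X_k/\sigma^2\rfloor$. Let $n_b$ be the size of bin $b$. Then $\sum_bn_b|b|\le Cn$, because $\|\mathbf Xu\|\le4K\sqrt n$. If $c_j$ counts the members of $R_j$ in the bin of $j$, then
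$$
a_j\ge-\sigma^2t/4-\log(n/c_j).
$$
The product of the $c_j$ over bin $b$ is at least $n_b!\ge(n_b/e)^{n_b}$. Summing over all subjects and using $\log x\le x$,
$$
\sum_j\log\frac n{c_j}\le n+\sum_bn_b\log\frac n{n_b}\le n+\sum_b\big(n_b|b|+ne^{-|b|}\big)\le Cn .
$$
The left side of (6) is therefore at least $\sigma^2nt/4-Cn$, which gives $t\le B$.

*Curvature.* We now have $\sum_k\eta_k^2\le Cn$, so Jensen's inequality gives
$$
S_j\ge r_j\exp\big(-C\sqrt{n/r_j}\big). \tag{7}
$$
By (F1), the negative parts of $\log(S_j/n)$ sum to at most $Cn$. By (6) and $\sum_k|\eta_k|\le Cn$, the positive parts also sum to at most $Cn$ over events. Let $\mathcal E_0$ consist of the earliest $\lfloor\sigma n/4\rfloor$ events. It follows that at least half of the $l\in\mathcal E_0$ satisfy $S_l\le Cn$.

Fix any unit $u$. Discard its discordant pairs with $j\in\mathcal E_0$, and those with a member whose score is below $-C$. For large $C$, at least $\sigma n^2/2$ pairs remain. Both members of each remaining pair lie in $R_l$ for every $l\in\mathcal E_0$. For such $l$ with $S_l\le Cn$,
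$$
u^\top V_lu=\sum_{j<k}p_{lj}p_{lk}\big(u^\top(X_k-X_j)\big)^2\ge c .
$$
Summing over these $l$ completes the proof. ∎

Each sublevel set in Lemma A.1 is convex and contains $0$, so all the minimizers exist and are unique. Also,
$$
\mathcal L-\mathcal L_{-i}=\Delta_i\log(1/p_{ii})+\psi_i\ge0,\qquad \psi_i:=-\sum_{j\in\mathcal E\setminus\{i\}}\log(1-p_{ji}). \tag{8}
$$
Thus $\mathcal L_{-i}(\hat\theta)\le\mathcal L(0)\le|\mathcal E|\log n$, and Lemma A.1 applies to $\mathcal L_{-i}$ on the whole segment from $\hat\theta_{-i}$ to $\hat\theta$. With $\delta_i=\hat\theta-\hat\theta_{-i}$, this and (3) give
$$
g_i=\bar G_i\delta_i,\qquad \bar G_i:=\int_0^1\nabla^2\mathcal L_{-i}(\hat\theta_{-i}+t\delta_i)\,dt\succeq\lambda nI,\qquad \|\delta_i\|\le\frac{2D(1+m_i)}{\lambda n}. \tag{9}
$$

Let $\zeta_k=X_k^\top\hat\theta_{-k}$ be the held-out score. To define it on all samples, replace $\hat\theta_{-k}$ by zero unless it exists, is unique and has norm at most $B$. This vector is independent of subject $k$, so $\mathbb E e^{\zeta_k^2/(KB)^2}\le2$. On regular data, (9) gives
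$$
|\eta_k-\zeta_k|\le\frac{2D^2(1+m_k)}{\lambda n}\le C(1+m_k). \tag{10}
$$

**Lemma A.2 (Fitted Scores).** Under (A1) and (A2), with probability tending to one,
$$
-C\tau\le\eta_k\le\zeta_k+C,\qquad |\zeta_k|\le C\tau,\qquad m_k\le\Gamma\qquad\text{for all }k .
$$

*Proof.* We work on regular data. Every subsample of size $n-1$ is then regular with constants $(2K,\kappa/2)$. By (F3) and a union bound over at most $n^2$ variables, we may assume that all held-out scores, of the full sample and of these subsamples, are at most $C\tau$ in absolute value.

*Step 1: the lower bound.* Order the fitted weights as $w_{(1)}\le\dots\le w_{(n)}$, and choose $N$ to minimize $w_{(s)}s^{-1/\tau}$ over $s$. Then $w_{(s)}\ge w_{(N)}(s/N)^{1/\tau}$ for all $s$, and hence
$$
S_j\ge\sum_{s\le r_j}w_{(s)}\ge\tfrac12Nw_{(N)}(r_j/N)^{1+1/\tau}.
$$
Let $A$ consist of the $N$ lightest subjects. Their total weight is at most $Nw_{(N)}$, so (F1) gives
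$$
\sum_{k\in A}m_k\le\sum_{s=1}^n\min\big\{1,\,2(N/s)^{1+1/\tau}\big\}\le N(1+2\tau).
$$
Some $k\in A$ therefore has $m_k\le1+2\tau$. By (10), $\log w_{(N)}\ge\eta_k\ge-C\tau$. The choice of $N$ then gives
$$
\log w_{(1)}\ge\log w_{(N)}-(\log N)/\tau\ge-C\tau .
$$
The same argument applies to each subsample. Thus also $X_l^\top\hat\theta_{-k}\ge-C\tau$ for all $l\ne k$.

*Step 2: the bound on $m_k$.* By Step 1, (F1) and $-\log(1-p)\le p/(1-p)$,
$$
\psi_k(\hat\theta_{-k})\le e^{\zeta_k}e^{C\tau}(1+\log n)\le\Gamma .
$$
The term $\log(1/p_{kk})$ in (8) is $2D$-Lipschitz in $\theta$. Combining $\mathcal L(\hat\theta)\le\mathcal L(\hat\theta_{-k})$ with strong convexity of $\mathcal L_{-k}$ on the segment gives
$$
\tfrac12\lambda n\|\delta_k\|^2+\psi_k(\hat\theta)\le2D\|\delta_k\|+\Gamma .
$$
Hence $\psi_k(\hat\theta)\le\Gamma+2D^2/(\lambda n)$. Since $m_k\le1+\psi_k(\hat\theta)$, we may enlarge $\Gamma$ and use (9) to obtain $m_k\le\Gamma$ and $\|\mathbf X\delta_k\|\le\Gamma$ for all $k$. We keep this $\Gamma$ fixed for the rest of the proof.

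*Step 3: cross terms.* We claim that with probability tending to one,
$$
\max_{k\ne l}|X_k^\top\bar G_k^{-1}X_l|\le C\Gamma\tau n^{-1/4}. \tag{11}
$$
The matrix $\bar G_k$ depends on $X_k$, so we approximate it by a member of a finite family that does not.

Fix $k$ and condition on the other subjects. For $\xi\in\mathbb R^{n-1}$, let $G(\xi)$ be the average over $t\in[0,1]$ of $\sum_{j\in\mathcal E\setminus\{k\}}V_j^{-k}$, computed with the scores $(X_l^\top\hat\theta_{-k}+t\xi_l)_{l\ne k}$. Then $\bar G_k=G(\xi^*)$, where $\xi_l^*=X_l^\top\delta_k$. Put $s=n^{-1/4}$ and
$$
\mathcal N=\{\xi\in s\mathbb Z^{n-1}:\|\xi\|\le\Gamma\}.
$$
For $\xi\in\mathcal N$, the integer vector $\xi/s$ has $\ell_1$ norm at most $\|\xi/s\|^2\le\Gamma^2\sqrt n$. Hence $|\mathcal N|\le(2n)^{\Gamma^2\sqrt n}$.

Consider the vectors $G(\xi)^{-1}X_l$ with $\xi\in\mathcal N$, $G(\xi)\succeq\lambda nI/2$, $l\neq k$ and $\|X_l\|\le4K\sqrt n$. They do not depend on subject $k$, and their norms are at most $C/\sqrt n$. By (F3), with conditional probability at least $1-n^{-2}$, all their inner products with $X_k$ are at most $C\Gamma\tau n^{-1/4}$ in absolute value.

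Round $\xi^*$ toward zero, coordinatewise, to get $\xi\in\mathcal N$. By (F2), $e^{-2s}\bar G_k\preceq G(\xi)\preceq e^{2s}\bar G_k$. Thus $G(\xi)\succeq\lambda nI/2$ and $\|G(\xi)^{-1}-\bar G_k^{-1}\|\le Cs/n$. Since $D^2\le Cn$, a union bound over $k$ proves (11).

*Step 4: the upper bound.* By (3) and (9),
$$
\eta_k-\zeta_k=(\Delta_k-m_k)X_k^\top\bar G_k^{-1}X_k-\sum_{j\in\mathcal E}\alpha_{jk}X_k^\top\bar G_k^{-1}\mu_j^{-k}.
$$
The first term is at most $D^2/(\lambda n)\le C$, because $\Delta_k-m_k\le1$. Each $\mu_j^{-k}$ is zero or a convex combination of the $X_l$ with $l\ne k$. By (11), the second term is $O(\Gamma^2\tau n^{-1/4})=o(1)$. ∎

**Lemma A.3 (Weighted Moments).** Under (A1) and (A2),
$$
\sum_kw_k^2\big(1+\|X_k\|^2/d\big)=O_p(n),\qquad \sum_km_k\|X_k\|^4=O_p(nd^2).
$$

*Proof.* On the event of Lemma A.2, $w_k\le Ce^{\zeta_k}$. By Cauchy–Schwarz, $\mathbb E[e^{2\zeta_k}(1+\|X_k\|^2/d)]\le C$. This proves the first bound.

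If $d\ge\log n$, the second follows from $\sum_km_k\le n$ and (F3). If $d<\log n$, then (10), (F3) and $m_k\le\Gamma$ give $\max_k|\eta_k-\zeta_k|=o_p(1)$. With $T_k=\|X_k\|^2/(K^2d)$, it follows that
$$
W:=\frac1n\sum_k\big(w_k^2+w_k^{-1}+e^{T_k}\big)=O_p(1).
$$
Cauchy–Schwarz gives $S_j\ge r_j^2/(nW)$, and then $\sum_kp_{jk}e^{T_k/2}\le nW/S_j\le(Wn/r_j)^2$. Since $T^2\le Ce^{T/8}$ for $T\ge0$, Jensen's inequality yields $\sum_kp_{jk}T_k^2\le C(Wn/r_j)^{1/2}$. By (F1), the sum over $j\in\mathcal E$ is at most $Cn\sqrt W$. ∎

### A.4 Proof of Theorem 3.1

We work on regular data, where existence, uniqueness and $H\succeq\lambda nI$ follow from Lemma A.1. For vectors and matrices, $O_p$ refers to the norm. We drop the subscript $i$ from $g_i$ and $\delta_i$.

*Step 1: the risk sets containing $i$.* Regularity is a symmetric event. On it, $\sum_k\eta_k^2\le Cn$ and $\sum_km_k\le n$. Exchangeability therefore gives $\eta_i=O_p(1)$ and $m_i=O_p(1)$. Together with (F1), it also gives $\Pr(r_i\le\varepsilon n)\le\varepsilon$ for every $\varepsilon>0$. By (7), $n/S_i=O_p(1)$. Hence
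$$
\rho_i=O_p(1/n),\qquad m_i=O_p(1),\qquad \|X_i\|=O_p(\sqrt d). \tag{12}
$$
If $i\in R_j$, both $R_j$ and $R_j\setminus\{i\}$ have total weight at least $(1-\rho_i)S_i$. For any probability vector $p$, Cauchy–Schwarz gives
$$
\Big\|\sum_kp_kX_k\Big\|\le\|\mathbf X\|\,\|p\|,\qquad
\Big\|\sum_kp_kX_k^{\otimes2}\Big\|\le\|\mathbf X\|\Big(\sum_kp_k^2\|X_k\|^2\Big)^{1/2}.
$$
Lemma A.3 now yields
$$
\max_{j:\,i\in R_j}\big(\|\mu_j\|+\|\mu_j^{-i}\|\big)=O_p(1),\qquad
\max_{j:\,i\in R_j}\big(\|V_j\|+\|V_j^{-i}\|\big)=O_p(\sqrt d). \tag{13}
$$
Put $y=H^{-1}X_i$ and $\tilde h=m_iX_i^\top y$. Substitute (12) and (13) into (3), Lemma 3.1, (4) and Definition 3.2. Using $\sum_{j\in\mathcal E}p_{ji}^2\le\rho_im_i$, we obtain
$$
g=(\Delta_i-m_i)X_i+O_p(1), \tag{14}
$$
$$
\operatorname{VIF}(i)-\operatorname{IF}(i)=\Big(\Delta_i\rho_i-\sum_{j\in\mathcal E}p_{ji}^2\Big)ny+O_p(1/n), \tag{15}
$$
$$
H-H_{-i}=m_iX_i^{\otimes2}+O_p(\sqrt d),\qquad h_i=\tilde h+O_p(\sqrt d/n). \tag{16}
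$$
Since $ny=O_p(\sqrt d)$, equation (15) proves part (a). By (9) and (14), $\delta=O_p(\sqrt d/n)$, which is the bound on $\operatorname{LOO}(i)$.

*Step 2: a third-order bound.* Let $F=\mathcal L_{-i}$, $\theta'=\hat\theta_{-i}$ and $G=\nabla^2F(\theta')\succeq\lambda nI$. Let $m_k'$ be the analogue of $m_k$ for the sample without $i$, evaluated at $\theta'$. Define
$$
|u|_X=\max_{k\ne i}|X_k^\top u|,\qquad Q(u)=\Big(\sum_{k\ne i}m_k'(X_k^\top u)^4\Big)^{1/2},\qquad \epsilon_n=dn^{-3/2}.
$$
Note that $\sqrt Q$ is a seminorm and that $\epsilon_n\le n^{-1/2}$.

The third derivative $\nabla^3F[a,u,u]$ is the sum, over events, of the mixed third central moments of $(a^\top X,u^\top X,u^\top X)$ under the risk-set weights. A fourth central moment is at most 16 times the raw fourth moment. If $|u|_X\le1$ and $0\le t\le1$, Cauchy–Schwarz and (F2) therefore give $|\nabla^3F(\theta'+tu)[a,u,u]|\le C\|a\|_GQ(u)$. Integrating in $t$,
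$$
\big\|\big(\nabla^2F(\theta'+tu)-G\big)u\big\|_{G^{-1}}\le CQ(u). \tag{17}
$$

*Step 3: deletion moves the other scores only slightly.* Apply Lemma A.3 to the sample without $i$. Then condition on that sample and use the tail and fourth-moment bounds implied by (A1), together with $\|G^{-1}X_k\|\le\|X_k\|/(\lambda n)$. This gives
$$
\sum_{k\neq i}m_k'\|X_k\|^4=O_p(nd^2),\qquad |G^{-1}X_i|_X=O_p(\tau/\sqrt n),\qquad Q(G^{-1}X_i)=O_p(\epsilon_n). \tag{18}
$$
The first of these bounds and $D\le C\sqrt n$ show that, for any random vector $u$,
$$
u=O_p(1/n)\quad\Longrightarrow\quad Q(u)=O_p(\epsilon_n)\ \text{ and }\ |u|_X=O_p(n^{-1/2}). \tag{19}
$$
Let $\delta_0=G^{-1}g$. By (14), (18) and (19), $|\delta_0|_X=o_p(1)$ and $Q(\delta_0)=O_p(\epsilon_n)$. Since $\nabla F(\theta')=0$, inequality (17) gives
$$
\|\nabla F(\theta'+\delta_0)-g\|_{G^{-1}}=O_p(\epsilon_n).
$$
Now put $u=\delta-\delta_0$, and recall that $\nabla F(\theta'+\delta)=g$. We have $|u|_X\le D\|u\|\le C\|u\|_G$. When $|\delta_0|_X\le1$, (F2) and $(1-e^{-x})/x\ge1/(1+x)$ give
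$$
u^\top\big(g-\nabla F(\theta'+\delta_0)\big)\ge e^{-2}\|u\|_G^2\int_0^1e^{-2t|u|_X}\,dt\ge\frac{e^{-2}\|u\|_G^2}{1+C\|u\|_G}.
$$
The left side is at most $\|u\|_G\,O_p(\epsilon_n)$, and $\epsilon_n\to0$. Hence $\|u\|_G=O_p(\epsilon_n)$, so $u=O_p(d/n^2)=O_p(1/n)$. By (19), $|\delta|_X=o_p(1)$ and $Q(\delta)=O_p(\epsilon_n)$.

*Step 4: the leverage identity.* Let
$$
E=H_{-i}\delta-g=(H_{-i}-G)\delta-\int_0^1\big(\nabla^2F(\theta'+t\delta)-G\big)\delta\,dt .
$$
By (17), $\|E\|_{G^{-1}}=O_p(\epsilon_n)$. By (4) and (F2), $H\succeq cG$ with probability tending to one. Therefore
$$
\|H^{-1}E\|\le(\lambda n)^{-1/2}\|E\|_{H^{-1}}=O_p(d/n^2).
$$
From $H\delta=g+E+(H-H_{-i})\delta$ and (16), we get
$$
\delta=H^{-1}g+m_i(X_i^\top\delta)\,y+O_p(d/n^2). \tag{20}
$$
By (14) and (20), $\delta=\beta y+v$ for some scalar $\beta$ and some $v=O_p(1/n)$. Consequently,
$$
(X_i^\top\delta)y-(X_i^\top y)\delta=(X_i^\top v)y-(X_i^\top y)v=O_p(d/n^2).
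$$
Thus (20) becomes $(1-\tilde h)\delta=H^{-1}g+O_p(d/n^2)$. By (16), replacing $\tilde h$ with $h_i$ costs another $O_p(d/n^2)$. Multiplying by $n$,
$$
(1-h_i)\operatorname{LOO}(i)=\operatorname{VIF}(i)+O_p(d/n). \tag{21}
$$
Since $h_i=O_p(d/n)$, this proves part (b).

Finally, (16) and $H_{-i}\succeq\lambda nI$ show that $H_0:=H-m_iX_i^{\otimes2}\succeq\lambda nI/2$ with probability tending to one. The Sherman–Morrison formula gives
$$
0<(1-\tilde h)^{-1}=1+m_iX_i^\top H_0^{-1}X_i=O_p(1).
$$
As $h_i-\tilde h=O_p(n^{-1/2})$, we conclude that $h_i<1$ with probability tending to one and that $(1-h_i)^{-1}=O_p(1)$. Dividing (21) by $1-h_i$ proves part (c). ∎

### A.5 Proof of Theorem 3.2

By Cauchy–Schwarz and Lemma A.3, $\operatorname{tr}H\le\sum_km_k\|X_k\|^2=O_p(nd)$. Choose a constant $M$ such that, with probability at least $1/2$, the data are regular and untied, $\sum_kw_k^2\le Mn$, and $\operatorname{tr}H\le Mnd$. We work on this event. There are at least $\kappa n$ events, and $S_j\le\sqrt M\,n$ for every $j$.

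Let $q=\lfloor\gamma n\rfloor$ with $\gamma\le\kappa/4$. Let $A$ consist of the events numbered $q+1,\dots,2q$ in time order. Each of the first $2q$ events has $r_j\ge\kappa n/2$. By (7), it has $S_j\ge c_1n$, with $c_1$ independent of $\gamma$. Members of $A$ are at risk only at these events, so
$$
\sum_{k\in A}m_k\le\frac{2q}{c_1n}\sum_{k\in A}w_k\le\frac{2q\sqrt{\gamma M}}{c_1}\le\frac q{10}
$$
for a small fixed $\gamma$.

Let $\Pi$ project onto the eigenvectors of $H/n$ with eigenvalue above $M/\varepsilon$. Its rank is at most $\varepsilon d$, so $\sum_k\|\Pi X_k\|^2\le16K^2\varepsilon nd$. For small $\varepsilon$ and large $C$, Markov's inequality shows that each of the conditions
$$
m_k>\tfrac12,\qquad \eta_k<-C,\qquad \|\Pi X_k\|^2>c_0d/2,\qquad \|X_k\|^2<c_0d
$$
holds for at most $q/5$ members of $A$. For the last condition, this is true outside an event of probability $o(1)$.

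At least $q/5$ members of $A$ satisfy none of the four conditions. Each is at risk at the first $q$ events and has $\|(I-\Pi)X_k\|^2\ge c_0d/2$. Each therefore satisfies
$$
\Delta_k=1,\quad c\le m_k\le\tfrac12,\quad \rho_k\ge c/n,\quad \|nH^{-1}X_k\|\ge c\sqrt d,\quad X_k^\top H^{-1}X_k\ge cd/n .
$$
By exchangeability, subject $i$ has these properties with probability bounded away from zero.

On that event, the scalar coefficient in (15) is at least $\rho_i(1-m_i)\ge c/n$. Since $d\to\infty$, the remainders in (14), (15) and the second part of (16) are negligible compared with the main terms. Outside an event of probability $o(1)$, we obtain
$$
\|\operatorname{VIF}(i)\|\ge c\sqrt d,\qquad \|\operatorname{VIF}(i)-\operatorname{IF}(i)\|\ge c\sqrt d/n,\qquad cd/n\le h_i<1 .
$$
Theorem 3.1(c) gives
$$
\operatorname{LOO}(i)-\operatorname{VIF}(i)=\frac{h_i}{1-h_i}\operatorname{VIF}(i)+O_p(d/n),
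$$
and the other two lower bounds follow. ∎

### A.6 Proof of Theorem 3.3

*Part 1.* Lemma A.1 gives $\omega\le2BD$. Since $p_{ji}\le e^\omega/r_j$, and since $i\in R_j$ implies $r_j\ge r_i$, (F1) gives
$$
m_i\le e^\omega(1+\log n),\qquad
\sum_{j\in\mathcal E}|\alpha_{ji}|p_{ji}\le\frac{e^\omega}{r_i}+e^{2\omega}\sum_{s=1}^n\frac1{\max\{s,r_i\}^2}\le\frac{3e^{2\omega}}{r_i}.
$$
The first bound now follows from Lemma 3.1.

For the second, put $s=(1+m_i)D^2/(\lambda n)$. By (9), $\operatorname{VIF}(i)-\operatorname{LOO}(i)=n(H^{-1}-\bar G_i^{-1})g_i$. We claim that
$$
\|H^{-1}-\bar G_i^{-1}\|\le40s/(\lambda n).
$$
If $s>1/20$, this holds because both inverses have norm at most $1/(\lambda n)$. If $s\le1/20$, then (4) gives $\|H-H_{-i}\|\le4s\lambda n$. Also, (9) gives $\max_k|X_k^\top\delta_i|\le2s$, so $e^{-4s}\bar G_i\preceq H_{-i}\preceq e^{4s}\bar G_i$ by (F2). Hence
$$
\|\bar G_i^{-1/2}H\bar G_i^{-1/2}-I\|\le e^{4s}-1+4s\le10s\le\tfrac12,
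$$
and inversion proves the claim. Since $\|g_i\|\le2D(1+m_i)$, the error is at most $C(1+m_i)^2D^3/n$. The bound on $m_i$ completes part 1.

*Part 2.* By Lemma A.2 and (F3), $\omega\le C\tau$ and $D\le C\tau\sqrt d$ with probability tending to one. The first two claims follow from part 1.

For the last claim, consider all $i$ with $r_i\ge\varepsilon n$. In any risk set containing such an $i$, every normalized weight is at most $\Gamma/n$, whether or not $i$ is removed. So (12) and (13) hold simultaneously for these $i$, with each $O_p(x)$ replaced by the bound $\Gamma x$.

Write $G_i=\nabla^2\mathcal L_{-i}(\hat\theta_{-i})$. Conditioning on the sample without $i$, and taking a union bound over pairs, gives
$$
\max_{k\ne i}|X_k^\top G_i^{-1}X_i|\le C\tau D/n\quad\text{for all }i
$$
with probability tending to one. Since $\sum_km_k'\le n$, the bounds (18) also hold simultaneously in the same sense.

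On regular data, (12), (13) and (18) are the only probabilistic inputs to Section A.4. The remaining steps are deterministic and multiply the bounds by a fixed power of $\Gamma$. Every quantity that those steps require to be small is at most a fixed power of $\Gamma$ times $n^{-1/2}$, which tends to zero. They therefore give $\|\operatorname{RVIF}(i)-\operatorname{LOO}(i)\|\le\Gamma d/n$ for all these $i$, after enlarging $\Gamma$. ∎

### A.7 Proof of Proposition 3.2

Here $X$, $Y$ and $\Delta$ are independent, $\Pr(\Delta=1)=1/2$, and (1) holds with $\kappa_0=1/16$. So the data are regular with probability tending to one. In that case all weights lie in $[e^{-B},e^B]$. Also $H\le n$, because each $V_j\le1$.

Let $i$ be the subject with $r_i=r$. The following three events are independent, and each has probability at least $1/2$:

- Subject $i$ is censored.
- At least half of the subjects with $r<r_k\le2r$ have $X_k\ne X_i$.
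- At least half of the subjects with $2r<r_j\le3r$ are events.

On their intersection, Lemma 3.1 gives
$$
X_i\big(\operatorname{IF}(i)-\operatorname{VIF}(i)\big)=\frac nH\sum_{j\in\mathcal E}p_{ji}^2\big(1-X_i\mu_j^{-i}\big).
$$
Every summand is nonnegative. For each of the at least $r/2$ events with $2r<r_j\le3r$, we have $p_{ji}\ge c/r$ and $1-X_i\mu_j^{-i}\ge c$. The right side is therefore at least $c/r$.

The uniform bound for VIF is Theorem 3.3(1) with $D=1$. Combining it with the case $r=1$ gives the lower bound for IF. ∎
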